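# A SHORT PROOF OF THE $n^{-3/4}$ BOUND FOR THE SEQUENTIAL BOOTSTRAP OVER DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Rao, Pathak and Koltchinskii proved that if the size of a bootstrap sample is changed from $n$ to a random number $N_n=n+o_p(a_n)$, where $a_n=O(n)$, then the bootstrap empirical measure moves by $o_p(a_n^{1/2}/n)$, uniformly over a Donsker class. It follows that their sequential bootstrap is within $O_p(n^{-3/4})$ of the usual one. We give a short proof of this theorem in its full generality. The draws are sorted into first occurrences, second occurrences, and so on. Each layer is an i.i.d. sample from the population, and the expected sizes of the layers decrease factorially. The only outside result needed is Ottaviani's inequality. For a distribution with a positive continuous density on an interval, the first layer also removes the logarithmic factor from their uniform bound for quantiles over closed subintervals of $(0,1)$.

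*Keywords and phrases:* bootstrap, sequential resampling, random sample size, Donsker class, maximal inequality, quantiles

*AMS subject classification:* Primary 62G09; Secondary 60F17, 62L10

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are independent observations with law $P$ and empirical measure $P_n$. To resample them as in Efron (1979), draw *labels* $I_1,I_2,\dots$ uniformly from $\{1,\dots,n\}$, independently of one another and of the data, and set

$$\hat P_{n,k}:=\frac1k\sum_{j=1}^k\delta_{X_{I_j}},\qquad \hat P_n:=\hat P_{n,n}.\tag{1.1}$$

The usual bootstrap stops after $n$ draws. It has then met a random number of distinct labels, close to $(1-e^{-1})n$. Rao, Pathak and Koltchinskii (1996), cited below as RPK, proposed to fix the number of distinct labels and let the number $N_n$ of draws vary. Related second-order theory is in Babu, Pathak and Rao (1999), and a numerical comparison is in Shoemaker and Pathak (2001).

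The main theorem of RPK, their Theorem 3.2, concerns an arbitrary random size $N_n$, which may depend in any way on the data and the draws. It states that for a $P$-Donsker class $\mathcal F$ and positive numbers $a_n=O(n)$,

$$|N_n-n|=o_p(a_n)\quad\Longrightarrow\quad \sup_{f\in\mathcal F}|\hat P_{n,N_n}f-\hat P_nf|=o_p(a_n^{1/2}/n).\tag{1.2}$$

The rate $O_p(n^{-3/4})$ for the sequential scheme, their Theorem 4.1, is a consequence.

Their proof begins by conditioning on the data. To get back from the resample to the original observations, it uses symmetrization, Poissonization, the contraction principle and tail comparisons for symmetrized Poisson variables. It also calls on a moment bound for Donsker classes, Ottaviani's inequality, and the bootstrap central limit theorem of Giné and Zinn (1990).

We condition on the labels instead, and center at $P$ rather than at $P_n$. Of the tools just listed, only Ottaviani's inequality is then quoted. The moment bound is derived from it in a few lines, and the others are not used. Section 3 contains the whole proof of (1.2), together with an account of what it owes to the classical multiplier inequalities.

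## 2. THE SEQUENTIAL RESAMPLING SCHEME

Let $n\ge2$ and $d:=\lfloor(1-e^{-1})n\rfloor$, and let $\tau_i$ be the draw at which the $i$-th distinct label appears. RPK describe their resample as having size $\tau_{d+1}-1$, and compute with $\tau_d$. To cover both conventions, we call $N_n$ a *sequential size* if $\tau_d\le N_n\le\tau_{d+1}$.

For $i\in\{d,d+1\}$, the variable $\tau_i$ is a sum of independent geometric variables with success probabilities $1-j/n\ge e^{-1}$, $0\le j<i$. Hence $\operatorname{Var}\tau_i\le e^2n$ and

$$E\tau_i=\sum_{j=0}^{i-1}\frac1{1-j/n}=n\int_0^{1-1/e}\frac{dx}{1-x}+O(1)=n+O(1).$$

As in RPK, Chebyshev's inequality now shows that a sequential size satisfies

$$|N_n-n|=O_p(n^{1/2}).\tag{2.1}$$

The sequential scheme singles out the draws that bring a new label. We extend this classification to all draws: a draw belongs to the **$r$-th layer** if it is the $r$-th occurrence of its label. Each layer is kept in the order of drawing. For example, the sequence $3,1,3,2,1,3$ has the layers

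$$(3,1,2),\qquad(3,1),\qquad(3).$$

No label is repeated within a layer. Thus, *given the labels, the observations in any one layer are i.i.d. with law $P$.* Different layers are dependent, but we shall combine them only through the triangle inequality.

## 3. MATHEMATICAL JUSTIFICATION: RESAMPLES OF ARBITRARY RANDOM SIZE

Let $\mathcal F\subset L_2(P)$, and write $\|\lambda\|:=\sup_{f\in\mathcal F}|\lambda f|$. Put

$$Y_i:=\delta_{X_i}-P,\qquad S_k:=\sum_{i=1}^kY_i,\qquad M_m:=\max_{0\le k\le m}\|S_k\|,\qquad T_k:=\sum_{j=1}^kY_{I_j}.$$

As in RPK, the $X_i$ are coordinates of a product probability space, and the resampling takes place on a separate factor. The symbols $o_p$ and $O_p$ refer to the joint law.

We impose no measurability condition on suprema over $\mathcal F$, and write $\Pr^*$ and $E^*$ for outer probability and outer expectation. The following elementary rules will be used; see van der Vaart and Wellner (1996, Section 1.2) for background.

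- $E^*$ is monotone and subadditive, and $E^*V=\int_0^\infty\Pr^*(V>t)\,dt$ for $V\ge0$.
- Replacing distinct coordinates by other distinct coordinates preserves outer probabilities. We call the resulting map a *copy*.
- The inner probability of a product set is the product of the inner probabilities.

Conditioning on finitely many labels is legitimate, because it only cuts the space into finitely many measurable pieces.

The class $\mathcal F$ is *$P$-Donsker* if $S_k/\sqrt k$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process. We need only the immediate consequence

$$\|S_k\|=O_p(\sqrt k)\quad\text{as }k\to\infty.\tag{3.1}$$

Ottaviani's inequality (van der Vaart and Wellner (1996), Proposition A.1.1) states that for $x>0$,

$${\Pr}^*(M_k>2x)\le\frac{\Pr^*(\|S_k\|>x)}{1-\max_{j\le k}\Pr^*(\|S_k-S_j\|>x)},\tag{3.2}$$

provided the denominator is positive.

The first lemma involves no resampling. Both the bound and the blocking idea in its proof are classical; compare Ledoux and Talagrand (1991, Section 10.1).

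**Lemma 3.1.** *Under (3.1) there is a finite constant $K$ such that $E^*M_m\le K\sqrt m$ for all $m\ge0$.*

**Proof:** Choose $c$ so that $\Pr^*(\|S_k\|>c\sqrt k)\le1/4$ for every $k\ge1$. Condition (3.1) takes care of all $k$ from some $k_0$ on. It also covers the finitely many smaller $k$, since $S_k$ is a copy of $S_{k_0+k}-S_{k_0}$. By (3.2),

$${\Pr}^*(M_k>2c\sqrt k)\le1/3,\qquad k\ge1.$$

For $\ell,m\ge1$, cut the first $\ell m$ observations into $\ell$ consecutive blocks of length $m$. The blocks give $\ell$ independent copies of $M_m$, each at most $2M_{\ell m}$. So $p:=\Pr^*(M_m>4c\sqrt{\ell m})$ satisfies

$$2/3\le(1-p)^\ell\le e^{-p\ell},$$

whence $p\le1/(2\ell)$. For $t\ge1$, the choice $\ell=\lfloor t^2\rfloor\ge t^2/2$ gives $\Pr^*(M_m>4ct\sqrt m)\le t^{-2}$. Integrating over $t$ proves the lemma with $K=8c$. ∎

The layers carry this bound over to the resample.

**Lemma 3.2.** *Under (3.1), for all $0\le m\le n$,*

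$$E^*\max_{0\le k\le m}\|T_k\|\le4K\sqrt m.$$

**Proof:** Fix the labels $I_1,\dots,I_m$, and let $L_r$ be the size of their $r$-th layer. The first $k$ draws consist of an initial segment of each layer, and the labels within a layer are distinct. By the triangle inequality, $\max_{k\le m}\|T_k\|$ is therefore at most a sum of copies of $M_{L_1},\dots,M_{L_m}$. By Lemma 3.1, its outer expectation over the data is at most $K\sum_r\sqrt{L_r}$.

Now average over the labels. Since $L_r$ is the number of labels drawn at least $r$ times, and $m\le n$,

$$EL_r\le n\binom mr n^{-r}\le\frac m{r!}.$$

Using $E\sqrt{L_r}\le\sqrt{EL_r}$ and $r!\ge2^{r-1}$, we obtain

$$E^*\max_{k\le m}\|T_k\|\le K\sqrt m\sum_{r\ge1}\frac1{\sqrt{r!}}\le4K\sqrt m.\qquad∎$$

*Remark:* Slicing a vector of weights into level sets is the idea behind the multiplier inequalities; see Giné and Zinn (1986), Præstgaard and Wellner (1993), and van der Vaart and Wellner (1996, Section 2.9). RPK themselves end the proof of their Lemma 3.5 by grouping symmetrized Poisson weights by value and applying Jensen's inequality. They also mention, without details, a possible proof through lemmas in the first two of these references.

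The closest later result we know is Theorem 1 of Han and Wellner (2019), which allows dependent weights. Given moment bounds for the symmetrized process, it bounds the expected norm of a single sum $T_m$. The additional observation here is that layers kept in the order of drawing decompose the entire path $k\mapsto T_k$. The maximal inequality for the data then passes directly to the resample, with no random signs and no recentering at $P_n$.

We can now prove the main result. Part (ii) is Theorem 3.2 of RPK, and part (iii) is their Corollary 3.2.1.

**Theorem 3.1.** *Let $\mathcal F$ be $P$-Donsker, or more generally satisfy (3.1). Let $N_n$ be arbitrary positive integer-valued random variables, and let $a_n>0$.*

*(i) For $0<b\le n/2$, with $K$ as in Lemma 3.1,*

$$E^*\max_{k:\,|k-n|\le b}\|\hat P_{n,k}-\hat P_n\|\le\frac{24K\sqrt b}{n}.\tag{3.3}$$

*(ii) If $a_n=O(n)$ and $|N_n-n|=o_p(a_n)$, then $\|\hat P_{n,N_n}-\hat P_n\|=o_p(a_n^{1/2}/n)$.*

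*(iii) If $a_n=o(n)$ and $|N_n-n|=O_p(a_n)$, then $\|\hat P_{n,N_n}-\hat P_n\|=O_p(a_n^{1/2}/n)$.*

**Proof:** Since $\hat P_{n,k}=P+T_k/k$,

$$\hat P_{n,k}-\hat P_n=\frac1k\Big(T_k-T_n+\frac{n-k}{n}\,T_n\Big).$$

Apply Lemma 3.2 with $m=\lfloor b\rfloor$ to the labels $I_{n+1},I_{n+2},\dots$ and to the labels $I_n,I_{n-1},\dots$. Apply it also with $m=n$ to bound $T_n$. As $k\ge n/2$, the left side of (3.3) is at most

$$\frac2n\Big(8K\sqrt b+\frac bn\,4K\sqrt n\Big)\le\frac{24K\sqrt b}n.$$

This proves (i). By Markov's inequality, whenever $\varepsilon,\delta>0$ and $\delta a_n\le n/2$,

$${\Pr}^*\Big(\|\hat P_{n,N_n}-\hat P_n\|\ge\frac{\varepsilon a_n^{1/2}}n\Big)\le\Pr(|N_n-n|>\delta a_n)+\frac{24K\sqrt\delta}{\varepsilon}.\tag{3.4}$$

In case (ii), every sufficiently small $\delta$ is admissible for all $n$. Let $n\to\infty$ and then $\delta\to0$. In case (iii), every $\delta$ is admissible for large $n$. Let $n\to\infty$, then $\varepsilon\to\infty$, and then $\delta\to\infty$. ∎

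Replacing a random index by a maximum over a deterministic window, as in (3.4), goes back to Anscombe (1952). RPK use the same step.

*Corollary 3.1.1:* *The quantity*

$$\|N_n^{1/2}(\hat P_{n,N_n}-P_n)-n^{1/2}(\hat P_n-P_n)\|$$

*is $o_p(\sqrt{a_n/n})$ under the hypotheses of Theorem 3.1(ii), and $O_p(\sqrt{a_n/n})$ under those of Theorem 3.1(iii).*

**Proof:** The difference inside the norm equals

$$N_n^{1/2}(\hat P_{n,N_n}-\hat P_n)+(N_n^{1/2}-n^{1/2})\,\frac{T_n-S_n}{n}.$$

In both cases $N_n/n\to1$ in probability, so Theorem 3.1 bounds the first term. By the two lemmas, $\|T_n-S_n\|=O_p(\sqrt n)$. Since $|N_n^{1/2}-n^{1/2}|\le|N_n-n|/\sqrt n$, the second term has norm at most $O_p(1)\,|N_n-n|/n$. It remains to note that $a_n/n=O(\sqrt{a_n/n})$. ∎

## 4. MATHEMATICAL JUSTIFICATION: RATES FOR THE SEQUENTIAL SCHEME

We first recover Theorem 4.1 of RPK.

**Theorem 4.1.** *If $\mathcal F$ is $P$-Donsker and $N_n$ is a sequential size, then*

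$$\|\hat P_{n,N_n}-\hat P_n\|=O_p(n^{-3/4})$$

*and*

$$\|N_n^{1/2}(\hat P_{n,N_n}-P_n)-n^{1/2}(\hat P_n-P_n)\|=O_p(n^{-1/4}).$$

**Proof:** By (2.1), Theorem 3.1(iii) and Corollary 3.1.1 apply with $a_n=n^{1/2}$. ∎

Now let the observations be real, with distribution function $F$. Write $\hat F_{n,N_n}$ and $\hat F_n$ for the distribution functions of the two resamples. The indicators of half-lines form a Donsker class for every $F$, so

$$\|\hat F_{n,N_n}-\hat F_n\|_\infty=O_p(n^{-3/4}).\tag{4.1}$$

For a distribution function $G$, put $G^{-1}(t):=\inf\{x:G(x)\ge t\}$, $0<t\le1$. In their Theorem 4.4, RPK compare the quantiles of the two resamples by means of the Komlós–Major–Tusnády approximation. They obtain $O_p(n^{-3/4})$ at a fixed $t$, and $O_p(n^{-3/4}\sqrt{\log n})$ uniformly. Counting points of the first layer gives both statements, without the logarithm.

**Theorem 4.2.** *Let $N_n$ be a sequential size. Suppose that $F$ has a density which is positive and continuous on an interval $(A,B)$, possibly unbounded, and zero elsewhere. Then, for every closed interval $J\subset(0,1)$,*

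$$\sup_{t\in J}|\hat F_{n,N_n}^{-1}(t)-\hat F_n^{-1}(t)|=O_p(n^{-3/4}).$$

*If the density is also bounded away from zero on $(A,B)$, the same holds with $J=(0,1]$.*

**Proof:** First let $F$ be uniform on $(0,1)$, and write $G=\hat F_{n,N_n}$ and $H=\hat F_n$. Fix $C>0$, and put $\delta=Cn^{-3/4}$ and $h=8\delta$. Call the intervals $((i-1)h,ih]$, $1\le i\le1/h$, *cells*.

The first $d$ members of the first layer belong to the sequential resample, and they are independent uniform variables. The number of them in a given cell is binomial with mean $dh$. By Chernoff's bound, it is at most $dh/2$ with probability at most $e^{-dh/8}$. We have $h^{-1}e^{-dh/8}\to0$, $\Pr(N_n>2n)\to0$, and $d\ge n/2$ for large $n$. Thus, with probability tending to one,

$$\text{every cell has $G$-mass greater than }\frac{dh/2}{2n}\ge\delta.\tag{4.2}$$

Suppose that (4.2) holds and $\|G-H\|_\infty\le\delta$. Given $t\in(0,1]$, let $u\le v$ be the numbers $G^{-1}(t)$ and $H^{-1}(t)$ in increasing order. Either $H<t\le G$ throughout $[u,v)$, or $G<t\le H$ throughout $[u,v)$. The values of $G$ on $[u,v)$ lie in $[t,t+\delta)$ in the first case, and in $[t-\delta,t)$ in the second. By (4.2), $[u,v)$ cannot contain both endpoints of a cell, so $v-u\le2h$. Hence

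$$\Pr\Big(\sup_{0<t\le1}|G^{-1}(t)-H^{-1}(t)|>16Cn^{-3/4}\Big)\le\Pr\big(\|G-H\|_\infty>Cn^{-3/4}\big)+o(1).$$

Together with (4.1), this settles the uniform case.

For general $F$, form $G$ and $H$ from the uniform variables $F(X_i)$, using the same labels. Almost surely, the quantiles to be compared are $F^{-1}(G^{-1}(t))$ and $F^{-1}(H^{-1}(t))$. If the density is bounded away from zero, then $F^{-1}$ is Lipschitz on $(0,1)$, and the last assertion follows.

In any case, $F^{-1}$ is Lipschitz on a closed interval $J'\subset(0,1)$ containing $J$ in its interior. Moreover,

$$\sup_{0<t\le1}|H^{-1}(t)-t|\le\sup_{0\le x\le1}|H(x)-x|=o_p(1)$$

by Lemma 3.2 with $m=n$. The same holds for $G$, by (4.1). With probability tending to one, both $G^{-1}(J)$ and $H^{-1}(J)$ therefore lie in $J'$, and the first assertion follows. ∎

## 5. CONCLUDING REMARKS

The proof of Theorem 3.1 never uses the Gaussian limit, only the boundedness condition (3.1). The closeness of the two bootstraps can thus be established separately from the consistency of either. When $N_n/n\to1$ in probability, Corollary 3.1.1 with $a_n=n$ transfers any weak limit in $\ell^\infty(\mathcal F)$ of the usual bootstrap process to the process with $N_n$ draws. The Giné–Zinn theorem is needed only if one wants to know that this limit exists and is the $P$-Brownian bridge.
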